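# SMO in Exact Arithmetic Is Turing Complete: Hardness of Predicting Its Limit, Rate, and Iteration Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin [14] proved that SMO approaches the optimal set even when the kernel matrix is singular. We ask which solution it reaches and how long it takes. We show that SMO simulates any Turing machine when it is run from zero in exact arithmetic, with either the maximal violating pair or the second order selection. For the linear kernel, it is undecidable whether a given point is a support vector of the limit. Neither the number of support vectors nor the asymptotic number of iterations per digit can be computed within any constant factor. With $C$ given in binary and any fixed stopping tolerance in $(0,2)$, estimating the iteration count within a constant factor is EXPTIME-hard for the linear kernel and PSPACE-hard for the Gaussian kernel.

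## I. Introduction

A support vector machine (SVM) is trained on vectors $x_1,\ldots,x_l\in R^d$ with labels $y_i\in\{1,-1\}$ by solving

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad y^T\alpha=0. \tag{1}$$

Here $e=(1,\ldots,1)^T$ and $Q_{ij}=y_iy_jK_{ij}$. We consider the linear kernel $K_{ij}=x_i^Tx_j$ and the Gaussian kernel $K_{ij}=\exp(-\gamma\|x_i-x_j\|^2)$. The support vectors of $\alpha$ are the $x_i$ with $\alpha_i>0$.

The standard solver for (1) is Sequential Minimal Optimization (SMO) [16], which changes two variables at a time. For the selection rule of Keerthi et al. [10], finite termination under a positive tolerance was proved in [8]. Lin [13] proved that all limit points are optimal under a nonsingularity condition, and removed that condition in [14]. The second order rule of LIBSVM is treated in [4], [6]. Upper bounds on convergence rates for these and related methods appear in [4], [15], [17].

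These results leave two questions about a given training set. If $Q$ is singular, (1) may have many solutions with very different numbers of support vectors. Which one does SMO choose? And how many iterations does it actually need? Problem (1) with rational data is solvable in polynomial time [12], so one might hope to answer both questions without running SMO. We show that in general this cannot be done.

The algorithm is as follows. Let $G_s=-y_s\nabla f(\alpha)_s$ and

$$I_{\rm up}=\{s: y_s=1,\ \alpha_s<C\ \text{ or }\ y_s=-1,\ \alpha_s>0\},$$
$$I_{\rm low}=\{s: y_s=-1,\ \alpha_s<C\ \text{ or }\ y_s=1,\ \alpha_s>0\}.$$

SMO starts at $\alpha^0=0$ and stops when the violation $V=\max_{I_{\rm up}}G_s-\min_{I_{\rm low}}G_s$ is at most $\epsilon$. Otherwise it takes $i\in I_{\rm up}$ with the largest $G_i$. It then takes $j\in I_{\rm low}$ with $G_j<G_i$ that maximizes

$$G_i-G_j\quad\text{(maximal violating pair [10])} \tag{2}$$

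or

$$(G_i-G_j)^2/D_{ij}^2\quad\text{(second order rule [6])}, \tag{3}$$

where $D_{ij}^2=K_{ii}+K_{jj}-2K_{ij}$. It adds $y_i\tau$ to $\alpha_i$ and $-y_j\tau$ to $\alpha_j$, where $\tau=(G_i-G_j)/D_{ij}^2$ is shortened if a bound requires it.

Throughout, training vectors are distinct, arithmetic is exact, shrinking is not used, and ties go to the lowest index. Our lower bounds use the tie convention only in the first iteration, where ties are unavoidable. All results hold for both (2) and (3). We write $\Delta_k=f(\alpha^k)-f^*$, where $f^*$ is the optimal value.

For every Turing machine we construct a fixed training set on which SMO, with the linear kernel, performs one machine step in a bounded number of iterations. Two further training vectors hold the input. This gives the undecidability results (Theorem II.5). It also shows, with no unproved complexity assumption, that no polynomial time algorithm can approximate the dual solution returned by SMO to within a small fixed multiple of $C$ (Theorem II.7). A variant that tolerates perturbations covers the Gaussian kernel (Theorem II.8).

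The closest earlier work we know is by Chatziafratis, Roughgarden, and Wang [3]. They encode polynomial space computations in online gradient descent for SVMs, with the order of the examples chosen by the reduction. Hardness results of a similar spirit are known for the simplex method [2], [5], [7]. In our setting the algorithm chooses its own order greedily, and it decreases one fixed convex quadratic function by exact line searches. Our encoding of a tape by piecewise linear maps is the standard one [11], [19]. The new step is to make SMO execute such maps exactly.

## II. Main Results

We first remove the equality constraint. Given distinct nonzero vectors $a_i$, take for each $i$ the training vector $(a_i,0)$ with label $1$ and the training vector $(0,-a_i)$ with label $-1$. Use the linear kernel. Suppose that both copies of each $a_i$ have the same multiplier $\beta_i<C$, and put

$$u=\sum_i\beta_ia_i,\qquad r_i=1-a_i^Tu .$$

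Then $w=\sum_s y_s\alpha_sx_s$ equals $(u,u)$, and the two copies of $a_i$ have $G$-values $r_i$ and $-r_i$. Suppose that, for all $j\ne i$,

$$r_i>|r_j|, \tag{4}$$

$$\max\left\{\frac{(r_i+r_j)^2}{\|a_i\|^2+\|a_j\|^2},\ \frac{(r_i-r_j)^2}{\|a_i-a_j\|^2}\right\}<\frac{2r_i^2}{\|a_i\|^2}. \tag{5}$$

Then both rules select the two copies of $a_i$. Unless the bound $C$ intervenes, $\beta_i$ increases by $r_i/\|a_i\|^2$, and $u$ is projected onto the hyperplane $r_i=0$. We say that $a_i$ *fires*, and we call $r_i$ its *residual*.

### A. Programs made of projections

A program acts on a vector $z$. Some coordinates of $z$ are *registers*. The others are *hidden* and are zero between instructions.

For $n\ge2$ let $S=2^n-1$, $T=(4^n-1)/3$, and $E=(S^2-T)/2\ge2$. Define

$$p_2=S+E,\qquad p_3=S+1,\qquad p_1=q_1=p_2^2+p_3^2,$$
$$q_2=S+E+1,\qquad (q_3,\ldots,q_{n+2})=(2^{n-1},\ldots,2,1).$$

For $n=2$ this gives $p=(41,5,4)$ and $q=(41,6,2,1)$. Direct calculation shows

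$$\sum p_i=\sum q_j,\qquad \sum p_i^2=\sum q_j^2=H\equiv p_1(p_1+1). \tag{6}$$

In both sequences, the square of each term exceeds the sum of the squares of the later terms.

A *switch of order $n$* owns three registers, with unit vectors $e_1,e_2,e_3$, and $n+2$ hidden coordinates, with unit vectors $e'_j$. Put

$$h=\sum p_ie_i,\qquad h'=\sum q_je'_j,\qquad g_j=e'_j+q_j(h-h')/H .$$

The $g_j$ are the images of the $e'_j$ under the reflection exchanging $h$ and $h'$. By (6) they are orthonormal, and

$$\sum q_jg_j=h,\qquad e^Tg_j=1,\qquad e_i^Tg_j=p_iq_j/H. \tag{7}$$

A *triple* is a vector $(2e_i+2e_j-e_k)/3$ on three distinct registers, of which at most one belongs to any given switch. To *project out* a unit vector $v$ is to replace $z$ by $z-vv^Tz$. There are two kinds of instruction.

* A *projection* projects out $v$, which is a triple or the unit vector of a register. The latter clears the register. The *drive* of the instruction is $v$.
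* A *test* of a switch projects out $e_1,e_2,e_3$ if $(e_1-g_1)^Tz<0$ (the *short branch*). It projects out $g_1,\ldots,g_{n+2}$ if $(e_1-g_1)^Tz>0$ (the *long branch*). Equality is not allowed. The drive is $h$.

By (7), the long branch replaces $z$ by $z-hh^Tz/H$, so hidden coordinates return to zero. Let $\hat g=e_2-(p_2/p_3)e_3$, which is orthogonal to $h$ and $e_1$. If the registers of the switch hold $\xi e_1+\kappa\hat g$, then $(e_1-g_1)^Tz=\xi/(p_1+1)$. For $\xi<0$ the test clears all three registers. For $\xi>0$ it leaves

$$\frac{\xi}{p_1+1}\ \text{ in the first register and }\ \kappa-\frac{p_2\,\xi}{p_1+1}\ \text{ in the second.} \tag{8}$$

Let $U$ consist of the unit vectors of the registers, the triples in use, and the $g_j$ of all switches. Every $v\in U$ satisfies $\|v\|=1$ and $e^Tv=1$. Each branch of an instruction projects out orthonormal vectors $v_1,\ldots,v_k\in U$, and its drive is $\sum\mu_iv_i$, where $\mu$ is $(1)$, $p$, or $q$. The first lemma says that a greedy rule finds these vectors in order.

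**Lemma II.1** *Let $\bar h=\sum_{i\ge j}\mu_iv_i$. Then $v_j^T\bar h=\mu_j\ge1$ and $\|\bar h\|^2<2\mu_j^2$. Every other $v\in U$ has $|v^T\bar h|<\mu_j$, except that $e_1^Th=g_1^Th$ when $j=1$ in a test.*

*Proof:* The first two claims follow from the choice of $p$ and $q$. For a projection, the last claim holds because no two vectors of $U$ are parallel.

Consider a test. If $j=1$, the inner products of $h$ with the $e_i$ and $g_i$ are $p_i$ and $q_i$. If $j>1$, then $\|\bar h\|^2\le p_1$, so by (7) each vector of the other branch has inner product with $\bar h$ between $0$ and $p_1^2/H<1$. The other vectors of the same branch give $0$ or some $\mu_i<\mu_j$. A triple gives at most $\frac23\max_i|e_i^T\bar h|$ in absolute value. All remaining vectors of $U$ are orthogonal to $\bar h$. ■

A *program* is a list of $m\ge3$ instructions, executed cyclically. One pass is a *round*. Instruction $t$ may carry an *offset* $o_t$, which is a vector supported on the registers. In a *run*, $z^{t+1}$ is obtained by applying instruction $t\bmod m$ to $z^t+\kappa_to_t$, where the $\kappa_t\in[0.9,1.1]$ are arbitrary. Multiplying $z^0$ and all offsets by $\delta>0$ multiplies the whole run by $\delta$.

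Below, $M$ is a Turing machine with input $\omega$. After a standard recoding, it has one tape with alphabet $\{0,1\}$ and blank $0$. We write "poly" for a quantity bounded by a polynomial in $|\omega|$ and $n$.

**Lemma II.2** *In each of the following cases there are a program and a rational $z^0$, computable in polynomial time, with these properties. One switch, the flag, has order $n$ and is tested once per round. All other switches have order two. In every run, the flag takes its long branch in round $N$ exactly when $M$ halts within $N$ steps. The numbers of instructions, registers, and triples do not depend on $n$.*

*(a) $M$ is arbitrary. Then the program is independent of $\omega$, has no offsets, and satisfies $\|z^t\|\le 2\cdot2^{-\lfloor t/m\rfloor}$.*

*(b) $M$ uses polynomial space. Then $\|z^t\|,\|o_t\|\le{\rm poly}$, and every test has $|(e_1-g_1)^Tz|\ge2^{-{\rm poly}}$.*

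*Proof:* Projecting out $(2e_i+2e_j-e_k)/3$ has the following effects.

* If $z_k=0$, register $k$ receives $\frac29(z_i+z_j)$.
* If $z_i=z_j=0$, registers $i$ and $j$ both receive $\frac29z_k$.
* If $z_j=z_k=0$, register $j$ receives $\frac29(-2z_i)$.

After clearing the other registers of the triple, we have gates that add, copy, and multiply by $-2$, each with the common factor $2/9$. Adding zero moves a value. Any integer linear map is computed by a layered circuit of such gates. We use fresh registers inside the circuit and let its first and last layers be moves, so the restriction on triples is met. Hence any rational linear map can be applied up to a fixed positive factor, with its inputs cleared and its outputs in prescribed registers.

**Case (a).** Encode a half tape $b_1b_2\ldots$ by $\xi=\sum(2b_i+1)4^{-i}$. Then $\xi\in[1/3,1/2]$ if $b_1=0$, and $\xi\in[5/6,1]$ if $b_1=1$. Encode a configuration by a vector $X$ consisting of the constant $1$, the indicator vector of the state, and the two half tapes. Thus $\|X\|\le2$. Once the state and the first bits of both half tapes are known, the next configuration is a rational linear function of $X$. Halting configurations are left fixed.

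Write $\xi_+=\max(\xi,0)$. For bits $\chi,\chi_1,\chi_2,\chi_3$ and any $|\xi'|<b$,

$$b_1=(6\xi-\tfrac72)_+-(6\xi-\tfrac92)_+,\qquad \chi_1\chi_2\chi_3=(2\chi_1+2\chi_2+2\chi_3-5)_+,$$
$$\chi\xi'=(\xi'+b(2\chi-1))_+-b\chi .$$

These formulas identify the current case and select its linear function. The argument of $(\cdot)_+$ is never zero. So one step of $M$ is a fixed composition of rational linear maps and of maps applying $(\cdot)_+$ to one nonzero coordinate.

By (8) with $\kappa=0$, a test of a switch of order two performs $(\cdot)_+$. We then clear its second and third registers, and the next linear map compensates for the factor $1/42$. All these maps commute with positive scaling.

Finally, place a positive multiple of $2\chi-1$ in the first register of the flag, where $\chi$ indicates halting. Test the flag and clear its three registers. One round now sends $cX$ to $\nu cX'$ for every $c>0$, where $X'$ is the next configuration and $\nu>0$ is fixed. Appending moves makes $\nu\le1/2$. Let $z^0$ encode the initial configuration. No instruction increases $\|z\|$, so the stated bound follows.

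**Case (b).** A configuration is a bit string of polynomial length, with one bit indicating halting. The next configuration is computed by a layered circuit of OR and NOR gates of polynomial size. Give each gate a switch of order two, and store its output in the second register, either as $0$ or as a number in $[0.8,1.2]$.

To evaluate a layer, use a linear map to place $\pm\nu(\xi_1+\xi_2)$ in the first register of each gate. Here $\xi_1,\xi_2$ are its stored inputs, $2^{-{\rm poly}}\le\nu\le2/9$, and the upper sign is for OR. Test each switch with offset $\mp(\nu/2)e_1+\hat g$, and then clear its first and third registers.

The tested value is $\xi=\pm\nu(\xi_1+\xi_2-\kappa_t/2)$. It is positive exactly when the gate should output $1$, and $\nu/4\le|\xi|\le2\nu$. By (8), the stored output is $0$ or $\kappa_t-5\xi/42\in[0.8,1.2]$, as required.

The last layer supplies the inputs of the next round, and $z^0$ holds the initial configuration there. The flag is an additional OR gate that copies the new halting bit. Its offset omits $\hat g$, and all three of its registers are cleared after the test. ■

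### B. Running a program by SMO

We add a cycle of *clock vectors* that fire in turn. Each displaces $z$ along the drive of one instruction, by much more than $\|z\|$. SMO responds by firing the vectors of that instruction. They remove the displacement exactly, whatever its size, and so the effect of $z$ on the clock does not corrupt the computation.

Take a program from Lemma II.2, with drives $h_t$. Subscripts $t$ of clock data are read modulo $m$. Fix rational numbers $\eta,\Lambda>0$ with

$$\eta\|h_t\|\le1/20\ \text{ for all }t,\qquad \Lambda\ge\max\{1000/\eta,\ 2m\}.$$

Let $\lambda=1$. In case (a) we also allow a rational $\lambda\in(0,1)$ with $\lambda^m\ge0.999$. Multiply $z^0$ and the offsets by a small rational $\delta>0$, so that in particular $\|o_t\|_1\le\eta/2$. Put

$$\hat h_t=\eta h_t-o_t,\qquad \theta_t=\|\hat h_t\|^2\in(0,0.01),\qquad b_t=1+e^T\hat h_t/\Lambda\in[1,2].$$

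Choose rational vectors $c_0,\ldots,c_{m-1}$ whose Gram matrix $\Gamma$ has

$$\Gamma_{tt}=\lambda^{-1}+\lambda^{1-m}+\theta_t(\lambda^{-m}-1),\qquad \Gamma_{t,t\pm1}=-1,$$

and zeros elsewhere. For $\lambda=1$, let $c_t$ be the difference of the $t$th and $(t-1)$st unit vectors of $R^m$. For $\lambda<1$, give each $c_t$ four further coordinates of its own whose squares sum to $\Gamma_{tt}-2>0$. In that case $\Gamma$ is strictly diagonally dominant, and $\Gamma^{-1}\ge0$ entrywise.

The training set consists of the two copies of

$$a_{\rm in}=u^0/\|u^0\|^2,\qquad a_t=(c_t,-\hat h_t,0),\qquad a_v=(0,\Lambda v,0)\quad(v\in U), \tag{9}$$

with those of $a_{\rm in}$ listed first. The vector $u^0$ and a scale $\sigma>0$ are specified below. Describe $u=(u_c,u_z,u_p)$ by $\rho$ and $z$, where

$$\sigma\rho_t=b_t-c_t^Tu_c,\qquad \sigma z=u_z-e/\Lambda .$$

Since $e^Tv=1$, the residuals are

$$r_t=\sigma(\rho_t+\hat h_t^Tz),\qquad r_v=-\sigma\Lambda v^Tz. \tag{10}$$

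Firing $a_v$ leaves $\rho$ unchanged and projects $v$ out of $z$. Firing $a_t$ adds $\sigma\kappa_t$ to $\beta_t$, where

$$\kappa_t=\frac{\rho_t+\hat h_t^Tz}{\Gamma_{tt}+\theta_t},\qquad \rho\leftarrow\rho-\kappa_t\Gamma_{\cdot t},\qquad z\leftarrow z+\kappa_to_t-\kappa_t\eta h_t. \tag{11}$$

If the term $\hat h_t^Tz$ is omitted, substitution shows that the recursion for $\rho$ has the solution $\kappa_t=\lambda^t$ and

$$\bar\rho^{\,t}_{t+j}=\theta_{t+j}\lambda^{t+j-m}+[j\le m-2]\,\lambda^{t+j+1-m}+[j=0]\,\lambda^{t-1},\qquad 0\le j<m. \tag{12}$$

Here a bracket is $1$ if its condition holds and $0$ otherwise. Entry $t$ of $\bar\rho^{\,t}/\lambda^t$ lies in $[2,2.02]$, and the other entries lie in $[\min_j\theta_j,\ 1.02]$.

We choose $u^0$ to have $\rho=\bar\rho^{\,0}$, $z=z^0$, $u_c$ in the span of the $c_t$, and $u_p$ equal to a large integer $P$. The scale $\sigma$ is chosen as follows.

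* If $\lambda=1$, take $\sigma=e^Tb/e^T\bar\rho^{\,0}\in[0.99,2]$. Then $b-\sigma\bar\rho^{\,0}$ has zero sum, so $u^0$ exists.
* If $\lambda<1$, define $u_c^\infty$ and $\zeta_c$ in the span of the $c_t$ by $c_t^Tu_c^\infty=b_t$ and $c_t^T\zeta_c=-\bar\rho^{\,0}_t$. Put $u^\infty=(u_c^\infty,e/\Lambda,P)$ and $\zeta=(\zeta_c,z^0,0)$. Take $u^0=u^\infty+\sigma\zeta$ with $\sigma=-\zeta^Tu^\infty/\|\zeta\|^2$.

In the second case, $-\zeta_c^Tu_c^\infty=b^T\Gamma^{-1}\bar\rho^{\,0}>0$. So for small $\delta$, $\sigma$ lies between positive constants independent of $\omega$ and $P$. Moreover $\zeta^Tu^0=0$, so all residuals vanish at $u^\infty$, including $r_{\rm in}$.

**Lemma II.3** *Let $\delta$ be sufficiently small and $P$ sufficiently large. As long as no variable reaches $C$, SMO first fires $a_{\rm in}$ and then performs ticks $t=0,1,\ldots$ of the following form.*

1. *The vector $a_t$ fires, and $\beta_t$ increases by an amount in $\sigma\lambda^t[0.9,1.1]$.*
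2. *The vectors $a_v$ of the branch taken at time $t$ in a run of the program fire in order. Each $\beta_v$ increases by an amount in $(\sigma\lambda^t/\Lambda)[0.4\eta,1]$.*

*During tick $t$, $\|\rho\|_\infty,\|z\|\le3\lambda^t$, and each firing vector has residual at least $1.9\sigma\lambda^t$.*

*In case (a), $\delta$ and $P$ are independent of $\omega$, so only $a_{\rm in}$ depends on $\omega$. In case (b), the data (9) are computable in polynomial time, and (4), (5) hold during all ticks with margin $2^{-{\rm poly}}$.*

*Proof:* For $P\ge100$, $a_{\rm in}$ has norm at most $0.01$ and is the shortest vector in (9). Both rules therefore select its two copies first, which gives $u=u^0$.

Assume the ticks before $t$ have gone as claimed, and let $\rho^t,z^t$ be the current values. By Lemma II.2, $(\|z^t\|+2\|o_t\|)/\lambda^t$ can be made as small as we wish, uniformly in $t$, by the choice of $\delta$. We claim that also

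$$\|\rho^t-\bar\rho^{\,t}\|_\infty\le0.01\lambda^t. \tag{13}$$

By (11), tick $j$ multiplies the error by the nonnegative matrix $A_j$ obtained from the identity by subtracting $\Gamma_{\cdot j}/(\Gamma_{jj}+\theta_j)$ from column $j$. It then adds a multiple of $\Gamma_{\cdot j}$ whose 1-norm is at most $\|z^j\|$.

Suppose $\lambda<1$. Since $A_j\ge0$ and $A_j\bar\rho^{\,j}=\bar\rho^{\,j+1}$, multiplication by $A_j$ does not increase the largest entrywise relative error. That error is therefore at most $\sum_j\|z^j\|/(\lambda^{j+1}\min_i\theta_i)$, which is $O(\delta)$ by Lemma II.2(a).

Suppose $\lambda=1$. Then each $A_j$ is column stochastic and the error has zero sum. As $A_j$ moves at least a third of entry $j$ to entry $j+1$, every entry in row $0$ of $A_{m-1}\cdots A_0$ is at least $3^{-m}$. This product thus contracts vectors of zero sum by the factor $1-3^{-m}$ in the 1-norm. The error is at most $m(3^m+1)\max_{j<t}\|z^j\|$. In both cases (13) holds for small $\delta$.

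Next consider $r_{\rm in}$. Write $\bar u^0$ for $u^0$ with its last coordinate set to zero. Since $u_p$ stays equal to $P$,

$$r_{\rm in}=\frac{(\bar u^0)^T(u^0-u)}{\|\bar u^0\|^2+P^2}.$$

For $\lambda<1$, we may replace $u^0-u$ by $u^\infty-u$. The vector $u_c$ stays in the span of the $c_t$ and is thus determined by $\rho$. Hence, for large $P$, the bounds $\|\rho\|_\infty,\|z\|\le3\lambda^t$ imply $|r_{\rm in}|\le0.01\sigma\lambda^t$. It remains to check the selections.

**Case 1: the start of the tick.** Measure residuals in units of $\sigma\lambda^t$. By (10), (12), and (13), $r_t\in[1.98,2.04]$. The other clock residuals lie in $[-0.02,1.04]$, and all remaining residuals have absolute value at most $0.01$. This gives (4).

Clock vectors have squared norms in $[2,2.02]$ and mutual squared distances at least $4$. Also $\|a_v\|=\Lambda$ and $\|a_{\rm in}\|\le0.01$. So the left side of (5) is below $3$ and the right side is above $3.8$. Thus $a_t$ fires, with $\kappa_t\in\lambda^t[0.9,1.1]$.

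**Case 2: the rest of the tick.** Let $\tilde z=z^t+\kappa_to_t$. This is a permitted input to instruction $t$, because offsets are nonzero only when $\lambda=1$. Let $v_1,\ldots,v_k$ be the branch taken on $\tilde z$, and suppose that $a_{v_1},\ldots,a_{v_{j-1}}$ have fired. Let $\Pi$ project out $v_1,\ldots,v_{j-1}$, and take $\bar h$ from Lemma II.1. Then

$$-z=\kappa_t\eta\bar h-\Pi\tilde z .$$

For small $\delta$, the strict inequalities of Lemma II.1 persist. Therefore

$$0.4\eta\lambda^t\le -v_j^Tz\le\|z\|\le\lambda^t,\qquad \|z\|^2<2(v_j^Tz)^2,$$

and $r_{v_j}>|r_v|$ for the other $v\in U$, apart from the exceptional pair in that lemma. For that pair, $r_{g_1}-r_{e_1}=\sigma\Lambda(e_1-g_1)^T\tilde z$ exactly, so the first vector of the correct branch has the larger residual.

Since all $a_v$ have norm $\Lambda$, the first fraction in (5) satisfies its bound for these competitors. By the Cauchy–Schwarz inequality, the second is at most $\sigma^2\|z\|^2<2r_{v_j}^2/\Lambda^2$.

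The clock vectors and $a_{\rm in}$ have norms at most $\Lambda/100$. Their residuals have absolute value at most $3\sigma\lambda^t\le r_{v_j}/100$. So (4) and (5) hold for them too, and $a_{v_j}$ fires with the stated increase.

After $a_{v_k}$ fires, the drive has been removed completely, and $z$ is exactly the result of the instruction on $\tilde z$. This completes the induction.

In case (a), none of the requirements on $\delta$ and $P$ involves $\omega$. In case (b), the inequalities of Lemma II.1 compare rationals of polynomial length and hence have margins $2^{-{\rm poly}}$. So do the tests, by Lemma II.2(b). All requirements above are thus met with $1/\eta,\Lambda,1/\delta,P\le2^{\rm poly}$, and the margins in (4) and (5) are $2^{-{\rm poly}}$. ■

### C. The iterations after the simulation

For $\lambda=1$ the simulation ends when a variable reaches $C$. The next lemma bounds what happens afterwards, independently of $C$. Part (a) uses the counting argument of [4]. Part (b) extends the two cases in the proof of [14, Lemma II.1] from pairs to elementary vectors, and then sums the steps as in [1].

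**Lemma II.4** *Let $C\ge1$ and let the kernel matrix be positive semidefinite. Let $D=\max D_{ij}$, and suppose $\vartheta=\min_{i\ne j}D_{ij}/D>0$.*

*(a) For $\epsilon>0$ put $\tau_0=\min\{1,\vartheta\epsilon/D^2\}$. From $\alpha^k$, SMO stops within $(l^2+1)(1+2\Delta_k/(\vartheta\epsilon\tau_0))$ iterations.*

*(b) For the linear kernel with rational training vectors,*

$$\sum_{j\ge k}\|\alpha^{j+1}-\alpha^j\|_1\le B(\Delta_k+\sqrt{\Delta_k}),$$

*where $B$ is independent of $C$ and $\log B$ is polynomially bounded in the encoding length of the training set. For $\epsilon=0$ the iterates converge to an optimal solution $\alpha^\infty$.*

*Proof:* Under either rule the selected pair has $G_i-G_j\ge\vartheta V$. The step $\tau$ does not exceed the unconstrained minimizer, so

$$\Delta_k-\Delta_{k+1}\ge\vartheta V\tau/2. \tag{14}$$

(a) By (14), it suffices to show that the steps of any $l^2+1$ consecutive iterations sum to at least $\tau_0$. Suppose they do not. Then every step in the block is shortened by a bound, and each difference $G_i-G_j$ varies by less than $\vartheta\epsilon$.

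Rank the indices by increasing $G$ at the start of the block, with ranks $\pi(s)\in\{1,\ldots,l\}$. Each selected pair has $\pi(i)>\pi(j)$. Consider

$$\Psi=\sum_{s\in I_{\rm up}}\pi(s)+\sum_{s\in I_{\rm low}}(l-\pi(s))\in[0,l^2].$$

In each iteration, $i$ leaves $I_{\rm up}$ or $j$ leaves $I_{\rm low}$. Because $\tau<C$, an index leaving one set already belonged to the other. In either event $\Psi$ changes by at most $\pi(j)-\pi(i)\le-1$. This cannot happen $l^2+1$ times.

(b) Let $\alpha$ be feasible with gap $\Delta>0$, let $\alpha^*$ be optimal, and let $w,w^*$ be the corresponding vectors $\sum y_s\alpha_sx_s$. Then $(\alpha-\alpha^*,w-w^*)$ lies in the subspace

$$\Big\{(\phi,\psi): y^T\phi=0,\ \psi=\sum y_s\phi_sx_s\Big\}.$$

Every vector of a subspace is a sum of elementary vectors, that is, nonzero vectors of minimal support, whose nonzero entries agree with it in sign [18]. Let $(\phi^j,\psi^j)$ be such summands. Adding any subset of the $\phi^j$ to $\alpha^*$ gives a feasible point. Hence $\nabla f(\alpha^*)^T\phi^j\ge0$, and

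$$\Delta=\sum_j\nabla f(\alpha^*)^T\phi^j+\tfrac12\|w-w^*\|^2 .$$

By Cramer's rule, each elementary vector is a multiple of an integer vector of 1-norm at most $B_1$, with $\log B_1$ polynomially bounded.

**Case 1: $\psi^j\ne0$.** Then $\|\phi^j\|_1\le B_1\|\psi^j\|_1$. Also $\sum_j\|\psi^j\|_1=\|w-w^*\|_1\le\sqrt{2d\Delta}$.

**Case 2: $\psi^j=0$.** Then $\nabla f(\alpha^*)^T\phi^j=-e^T\phi^j$. If this is nonzero, $\|\phi^j\|_1\le B_1\nabla f(\alpha^*)^T\phi^j$. If it is zero, adding $\phi^j$ does not change $f$.

Adding all summands of the last kind to $\alpha^*$ gives an optimal $\bar\alpha$ with $\|\alpha-\bar\alpha\|_1\le B_2(\Delta+\sqrt\Delta)$, where $B_2=B_1\sqrt{2d}$. Convexity and $y^T(\bar\alpha-\alpha)=0$ give $\Delta\le V\|\alpha-\bar\alpha\|_1/2$. With (14),

$$\|\alpha^{k+1}-\alpha^k\|_1=2\tau\le\frac{2B_2}{\vartheta}\,(1+\Delta_k^{-1/2})(\Delta_k-\Delta_{k+1}).$$

Since $(\Delta_k-\Delta_{k+1})/\sqrt{\Delta_k}\le2(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}})$, summation proves the bound. The limit is optimal by part (a) and $\Delta\le VlC/2$. ■

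### D. Undecidability and hardness

The ratio $k/\log(1/\Delta_k)$ measures the number of iterations spent per digit of accuracy.

**Theorem II.5** *For every Turing machine $M$ and every $R>1$, there are a rational training set, an index $s$, an integer $C$, and constants $l_0,\mu>0$ with the following property. From an input $\omega$ one can compute two further rational training vectors, to be listed first, such that SMO with the linear kernel and $\epsilon=0$ converges to an optimal $\alpha^\infty$, and:*

1. *If $M$ does not halt on $\omega$, then $s$ is never selected, $\alpha_s^\infty=0$, there are at most $l_0$ support vectors, and $\limsup_k k/\log(1/\Delta_k)\le\mu$.*
2. *If $M$ halts on $\omega$, then $\alpha_s^\infty>0$, there are at least $Rl_0$ support vectors, and $\liminf_k k/\log(1/\Delta_k)\ge R\mu$.*

*Hence it is undecidable whether a given point is ever selected, and whether it is a support vector of the limit. No algorithm estimates the number of support vectors of the limit, or either of the two limiting ratios, within a constant factor.*

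*Proof:* Use Lemma II.2(a) and Lemma II.3 with $\lambda<1$. Let $x_s$ be the positive copy of $a_{g_1}$ for the flag. Let $l_0$ count all training vectors except the copies of the flag's $a_{g_j}$. Neither $l_0$ nor $m$ depends on $n$, so we can take $n\ge R\max\{l_0,5m\}$.

The first step $\|u^0\|^2$ and the sum of all later steps are bounded independently of $\omega$. Take $C$ larger than their total. Then Lemma II.3 applies forever. The iterates increase to a limit with $u=u^\infty$. There $\nabla f=0$, so the limit is optimal and $\Delta_k=\|u-u^\infty\|^2$.

During tick $t$, this gap lies between positive constant multiples of $\lambda^{2t}$. The upper bound follows from the bounds on $\rho$ and $z$, and the lower bound from the residual of the firing vector. So in round $N$,

$$\log(1/\Delta_k)=2mN\log(1/\lambda)+O(1).$$

If $M$ does not halt, the flag's $a_{g_j}$ never fire, and each round has at most $5m$ iterations. If $M$ halts, all $2(n+2)$ copies of these vectors become support vectors, and every sufficiently late round has more than $n$ iterations. Both statements follow with $\mu=5/(2\log(1/\lambda))$.

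For the final claims, take a machine whose halting problem is undecidable and take $R$ larger than the square of the approximation factor. ■

If $Q$ is rational and positive definite, the limit is the unique solution of (1), and its support is computable in polynomial time [12]. The statements about support vectors therefore depend on singularity of $Q$.

We now turn to positive tolerances, for which we use $\lambda=1$.

**Lemma II.6** *Let $\lambda=1$. There is $B_0\le2^{\rm poly}$ such that, for every $C\ge B_0$, SMO completes $N$ rounds as in Lemma II.3, where $C/3\le N\le1.2C$. Throughout these rounds $V\ge2$ and all variables are at most $C-1$. At their last iterate $k_1$, we have $\Delta_{k_1}\le B_0$.*

*Proof:* Assume $C\ge\max\{12,\|u^0\|^2+1\}$. Consider the simulation without the upper bound, and let $N$ be the last round after which all variables are at most $C-1$. In each round, every clock variable gains between $0.9\sigma$ and $1.1\sigma$, and every $\beta_v$ gains at most $m\sigma/\Lambda\le\sigma/2$. So a clock variable is the first to exceed $C-1$. As $\sigma\in[0.99,2]$, the bounds on $N$ follow, and some clock variable exceeds $C-4$ at $k_1$. The violation is $2$ at the start and at least $3.8\sigma$ afterwards.

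By Lemma II.3, $\|u\|\le2^{\rm poly}$. The coordinates of $u_c-u_c^0$ are the differences $\beta_t-\beta_{t+1}$. Thus all clock variables are within $2^{\rm poly}$ of $C$ at $k_1$.

Let $\hat u$ have $u_c=u_c^0$ and $z=0$, with its last coordinate chosen to make $r_{\rm in}=0$. Its residuals $\hat r_s$ vanish except on the clock vectors, where they equal $\sigma\bar\rho^{\,0}_t>0$. With $\hat w=(\hat u,\hat u)$, every feasible $\alpha$ satisfies

$$f(\alpha)=\tfrac12\|w-\hat w\|^2-\tfrac12\|\hat w\|^2-\sum_s\hat r_s\alpha_s .$$

Therefore $\Delta_{k_1}\le\frac12\|w^{k_1}-\hat w\|^2+\sum_s\hat r_s(C-\alpha_s^{k_1})\le2^{\rm poly}$, independently of $C$. ■

We call a task *hard* for a complexity class if every language in the class can be decided in polynomial time using one answer to the task. All input numbers are written in binary.

**Theorem II.7** *Fix a rational $\epsilon\in(0,2)$ and $R>1$. There are constants $l$, $d$, and $c>0$ such that each of the following tasks is EXPTIME-hard for the linear kernel, given $l$ rational training vectors in $R^d$, their labels, and an integer $C\ge1$:*

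1. *approximate the limit $\alpha^\infty$ of the run with zero tolerance, within $cC$ in every coordinate;*
2. *approximate the vector returned at tolerance $\epsilon$, within $cC$ in every coordinate;*
3. *estimate the number of iterations at tolerance $\epsilon$ within the factor $R$.*

*None of these tasks can be solved in polynomial time. Tasks 2 and 3 can be solved exactly in exponential time.*

*Proof:* Fix an EXPTIME-complete language. Let $M$ halt within $2^{\rm poly}$ steps on its members and run forever on other inputs. Use Lemma II.2(a) with a fixed $n>42R^2m$, and take $\lambda=1$. Define $s$ as in Theorem II.5, and put $c=\eta/(100\Lambda)$.

By Lemmas II.4 and II.6, the path length after $k_1$ and the number of iterations from $k_1$ to the stop are both bounded by some $B_3\le2^{\rm poly}$ that is independent of $C$. Choose $C=2^{\rm poly}$ so large that $C\ge B_0$, $cC\ge B_3+1$, and $C/6$ exceeds the time bound of $M$.

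If $M$ does not halt, then $\alpha_s^{k_1}=0$. So $\alpha_s\le cC$ from then on, and SMO stops within $1+5mN+B_3\le7mC$ iterations.

If $M$ halts, the flag takes its long branch in at least $C/6$ of the $N$ rounds. So SMO needs at least $nC/6>7R^2mC$ iterations. Each of these rounds adds at least $\eta/(3\Lambda)$ to $\alpha_s$. Hence $\alpha_s^{k_1}>5cC$, and $\alpha_s\ge4cC$ from then on.

An answer to any of the three tasks distinguishes the two situations. The time hierarchy theorem gives $\mathrm P\ne\mathrm{EXPTIME}$.

For the upper bound, Lemma II.4(a) and $\Delta_0\le lC$ show that SMO stops after at most exponentially many iterations. Each iteration applies one of polynomially many rational affine maps to $\alpha$, and so lengthens a common denominator by polynomially many bits. Direct simulation thus takes exponential time. ■

The hardness of the iteration count does not depend on singularity. To show this, we use the observation of Keerthi and Lin [9] that a wide Gaussian kernel behaves like the linear kernel.

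**Theorem II.8** *Fix $\epsilon\in(0,2)$ and $R>1$. For the Gaussian kernel, given distinct rational training vectors, their labels, and positive rational $\gamma$ and $C$, estimating the number of SMO iterations at tolerance $\epsilon$ within the factor $R$ is PSPACE-hard.*

*Proof:* Let $M$ use polynomial space and halt exactly on the members of a PSPACE-complete language. When it halts, it does so within $2^{\rm poly}$ steps. Use Lemma II.2(b) with $n=43\lceil R\rceil^2m$, and take $\lambda=1$.

Let $B_3\le2^{\rm poly}$ dominate the bound of Lemma II.4(a) whenever the gap is at most $B_0+1$ and each $D_{ij}$ is within a factor two of $\|x_i-x_j\|$. Choose $C=2^{\rm poly}$ such that $C\ge\max\{B_0,B_3+1\}$ and $C/6$ exceeds the time bound of $M$. Let $\alpha^k$, $k\le k_1$, be the run for the linear kernel given by Lemma II.6. Note that $k_1\le2^{\rm poly}$.

Now use the Gaussian kernel with upper bound $C/(2\gamma)$. Multiplying its iterates by $2\gamma$ gives the iterates $\tilde\alpha^k$ for the kernel $\exp(-\gamma\|x_i-x_j\|^2)/(2\gamma)$ and the bound $C$. Because $y^T\alpha=0$, adding a term of the form $\varphi_i+\varphi_j$ to a kernel changes neither $f$, nor the differences $G_i-G_j$, nor $D_{ij}$. We may therefore compute this run with

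$$\tilde K_{ij}=\frac{\exp(-\gamma\|x_i-x_j\|^2)-1}{2\gamma}+\frac{\|x_i\|^2+\|x_j\|^2}{2},\qquad |\tilde K_{ij}-x_i^Tx_j|\le\frac\gamma4\|x_i-x_j\|^4 .$$

Both runs select the copies of $a_{\rm in}$ first. Suppose they have selected the same pairs so far, and that no step has been shortened. Put $\tilde w^k=\sum y_s\tilde\alpha^k_sx_s$.

For the linear kernel, a step on $(i,j)$ projects $w$ orthogonally onto the hyperplane $w^T(x_i-x_j)=y_i-y_j$. The perturbed step applies the same projection to $\tilde w$, with an error of at most $2^{\rm poly}\gamma$. Projections do not increase distances, so

$$\|\tilde w^k-w^k\|\le k\,2^{\rm poly}\gamma,\qquad \|\tilde\alpha^k-\alpha^k\|\le k^2\,2^{\rm poly}\gamma .$$

In the linear run, all selections after the first have margins at least $2^{-{\rm poly}}$. All steps are increases of at least $2^{-{\rm poly}}$, and all variables stay at most $C-1$. Hence, for a sufficiently small $\gamma=2^{-{\rm poly}}$, induction shows that up to $k_1$ the two runs have the same sets $I_{\rm up},I_{\rm low}$, select the same pairs, and neither stop nor shorten a step.

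We may also take $\gamma$ so small that the perturbed gap at $k_1$ is at most $B_0+1$ and each $D_{ij}$ is within a factor two of $\|x_i-x_j\|$. At most $B_3$ iterations then remain. As in Theorem II.7, the total is at most $7mC$ if $M$ does not halt, and more than $7R^2mC$ if it does. ■

## III. Conclusion

SMO always approaches the optimal set, but in general one cannot decide which support vectors it ends with or compute its asymptotic rate. At a fixed tolerance, approximating its output for the linear kernel is provably harder than solving the SVM problem. The optimal vector $w$ is unique and is not affected.

These are worst-case results in exact arithmetic. Theorems II.5 and II.7 store the tape in ever finer digits, so they do not apply to a fixed floating point format. Theorem II.8 tolerates exponentially small perturbations of the kernel but gives only PSPACE-hardness. It remains open whether the asymptotic rate of SMO is computable when $Q$ is positive definite.
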